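# How much private key can bound entanglement and its classical counterpart hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private key can sometimes be distilled from states with no distillable entanglement. Ozols, Smith and Smolin found a classical counterpart: unambiguous distributions that yield key with noisy processing, but not by public discussion alone. We determine the size of both effects to leading order in Alice's dimension $d$, with Bob's dimension unrestricted. Every finite-dimensional state without distillable entanglement has key rate at most one third of its smaller local entropy, whether or not its partial transpose is positive. States built from unambiguous distributions attain $(\frac13-o(1))\log d$. If both dimensions are at most $d$, we reach $0.238\log d$ for large $d$. For unambiguous distributions, we show that public discussion alone fails exactly when an inequality on $2\times2$ minors holds, and that the optimal constant is then $\frac12$. Finally, both inequalities that Ozols, Smith and Smolin proved between classical and quantum rates can be strict, by asymptotically the largest possible amount.

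## I. Introduction

Two parties, Alice and Bob, can communicate secretly once they share a key unknown to an eavesdropper Eve. They may try to distill one from many copies of a probability distribution $P_{ABE}$ [1, 2] or of a pure quantum state $|\psi\rangle_{ABE}$. In the quantum case, let $K(\psi)$ be the best key rate under local operations and two-way public communication, and let $D(\psi)$ be the best rate of EPR pairs. Always $D\le K$. *Private bound-entangled* states have $D=0$ and $K>0$ [3, 4].

Ozols, Smith and Smolin [5] identified a matching pair of classical rates. One is the usual key rate $K(P)$. The other, $K_{\rm PD}(P)\le K(P)$, allows public discussion followed by error correction and privacy amplification, but no noisy processing of the variables. We use the form of it that appears in their proofs:

$$
K_{\rm PD}(P)=\sup_{n,M}\frac1n\max\big\{H(A^n|E^nM)-H(A^n|B^nM),\ H(B^n|E^nM)-H(B^n|A^nM)\big\}. \tag{1}
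$$

Here $M$ is the transcript of a two-way discussion on $n$ samples. For *unambiguous* distributions and their associated states (Sec. II), they proved

$$
D(\psi)\ge K_{\rm PD}(P),\qquad K(\psi)\ge K(P), \tag{2}
$$

the second inequality going back to [6]. They then found examples with $K_{\rm PD}=D=0$ and $K(P)>0$, with rates of up to $0.048$ bits. They asked whether equality holds in (2), and remarked that they knew no classical proof that $K_{\rm PD}$ vanishes in their examples.

We turn this existence theorem into asymptotically sharp bounds, listed in Table I, and settle both points. The quantum and classical constants differ. They come from the same inequality, which holds for all local vectors in the quantum case but only for basis vectors in the classical case.

| | *Quantum* | *Classical* |
|---|---|---|
| Resource | any state | unambiguous distribution |
| Assumption | $D=0$ | $K_{\rm PD}=0$ |
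| Cross inequality | Eq. (4), all vectors | Eq. (5), basis vectors |
| Upper bound on key | $\frac13\min\{S(A),S(B)\}$ | $\frac12\min\{H(A),H(B)\}$ |
| Key attained | $\frac13\log d-O(\log\log d)$ | $\frac12\log d-O(\log\log d)$ |

*Table I. The largest key when Alice's dimension is at most $d$ and Bob's is unrestricted. All systems are finite and logarithms are binary.*

The best earlier upper bound that we know for undistillable states is $K\le\frac12S(A)$. It follows from squashed entanglement [6, 7] and the hashing inequality [8]. Leung, Li, Smith and Smolin [9] gave its channel version. They nearly saturated it with channels of quantum capacity at most one, and asked what happens under two-way communication. On the constructive side, Horodecki, Pankowski, Horodecki and Horodecki [10] found $2s\times2s$ bound-entangled states with key rate at least $1-h\big(1/(1+\sqrt s)\big)$, where $h$ is the binary entropy. Under tensor powers this rate gives about $0.075\log d$. Our first construction extends theirs to a large key alphabet. Our upper bound builds on the approach of [11, 12] to the distance between private bits and states with positive partial transpose (PPT).

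Chitambar, Fortescue and Hsieh [13] found large gaps between $K(P)$ and $K(\psi)$ for distributions that need not be unambiguous, and proved equality for a special class. Bound information, where $K(P)$ itself vanishes, is a different phenomenon. Its existence was recently established by Pauwels, Gisin and Renner [14].

## II. Construction

Following [5], call $P_{ABE}$ *unambiguous* if any two of its variables determine the third. Its associated state is

$$
|\psi\rangle=\sum_{a,b,e}\sqrt{p(a,b,e)}\,|a\rangle|b\rangle|e\rangle,\qquad \rho=\operatorname{Tr}_E|\psi\rangle\langle\psi|. \tag{3}
$$

Write $\Gamma$ for transposition on Bob's side. If $\rho$ is *PT-invariant*, meaning $\rho^\Gamma=\rho$, then $D=0$ [3].

A bipartite state obeys the *quantum cross inequality* if, for all vectors $a,a'$ of Alice and $b,b'$ of Bob,

$$
|\langle ab|\rho|a'b'\rangle|^2\le\langle ab'|\rho|ab'\rangle\,\langle a'b|\rho|a'b\rangle . \tag{4}
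$$

For the state (3) and standard basis vectors, this becomes the *classical cross inequality*:

$$
p(a,b)\,p(a',b')\le p(a,b')\,p(a',b)\quad\text{whenever } p(a,b,e)\,p(a',b',e)>0\text{ for some }e. \tag{5}
$$

We use two families of distributions. In both, a pair of indices $(X,Y)\in[k]^2$ is drawn with weight $1$ on each pair with $X=Y$ and weight $t$ on each other pair. A point $z$ is drawn independently and uniformly from a set $\Omega$. Alice learns $X$ and part of $z$, and Bob learns $Y$ and part of $z$. If $X=Y$, Eve's symbol is $z$.

**Family I.** Let $\Omega$ be a finite vector space over a field $\mathbb F$ whose size $s$ is a power of two. Fix vectors $v_1,\dots,v_k$ and linear functionals $L_1,\dots,L_k$ such that

- $L_i(v_i)\ne0$ for every $i$;
- for $i\ne j$, exactly one of $L_i(v_j)$ and $L_j(v_i)$ is zero.

Write $i\to j$ when $L_i(v_j)=0$. Set $t=1/\sqrt s$ and

$$
A=(X,\,L_X(z)),\qquad B=(Y,\,z+\mathbb Fv_Y).
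$$

Thus Alice holds a hyperplane through $z$, and Bob holds a line through $z$. If $\{X,Y\}=\{i,j\}$ with $i\to j$, Eve's symbol is $(i,j,z+\mathbb Fv_j)$. The dimensions are $d_A=ks$ and $d_B=k|\Omega|/s$.

**Family II.** Let $\Omega=[s]^k$ and $t=1/s$, and set

$$
A=(X,\,z_X),\qquad B=(Y,\,z_{-Y}),
$$

where $z_{-j}$ is $z$ with its $j$th coordinate removed. If $X\ne Y$, Eve's symbol is the pair $(A,B)$. Again $d_A=ks$. For $k=2$, the part with $X=Y$ lifts to the private bit with a swap shield from [4].

In either family Alice uses $X$ as her raw key. Put $\eta=\Pr[X\ne Y]\le kt$. Given $X=Y$, the index $X$ is uniform and independent of $E$, so $H(X|E)\ge(1-\eta)\log k$. Fano's inequality gives $H(X|B)\le1+\eta\log k$. The one-way key rate [1, 2] therefore yields

$$
K(P)\ge H(X|E)-H(X|B)\ge(1-2\eta)\log k-1. \tag{6}
$$

To keep $\eta$ small, Family I needs $s\gg k^2$, while Family II needs only $s\gg k$. This produces the constants $\frac13$ and $\frac12$.

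## III. Results

Our main theorem bounds the key of every undistillable state and shows that unambiguous distributions attain the bound to leading order.

**Theorem 1.**

(a) *Every finite-dimensional state with $D(\psi)=0$ satisfies*
$$K(\psi)\le\tfrac13\min\{S(A),S(B)\}.$$

(b) *For every sufficiently large $d$, there is an unambiguous distribution with $d_A\le d$ whose state is PT-invariant, so that $K_{\rm PD}=D=0$, and for which*
$$K(\psi)\ge K(P)\ge\tfrac13\log d-\tfrac23\log\log d-4 .$$

(c) *For every sufficiently large $d$, there is an unambiguous distribution with $d_A,d_B\le d$, a PT-invariant state, and $K(P)\ge0.238\log d$.*

*Proof sketch.* Undistillability implies (4) for every tensor power, and local operators preserve (4). Testing (4) on suitably correlated Gaussian vectors shows that a secure key with $k$ values needs a shield of dimension of order $k^2$ on Alice's side. Key and shield together need Schmidt rank of order $k^3$, whereas $n$ copies supply only about $2^{nS(A)}$. Parts (b) and (c) use Family I. Complete proofs are in Appendices A and B. ∎

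Part (a) makes no assumption on the partial transpose. It therefore also covers non-PPT bound-entangled states, whose existence was recently reported in [15]. In part (b), Bob's dimension is exponential in a power of $d$. For any fixed $\epsilon>0$, tensor powers of one example give $(\frac13-\epsilon)\log d_A$ with $d_B$ polynomial in $d_A$.

On the classical side, the sufficient condition of [5] can be replaced by an exact criterion.

**Theorem 2.** *An unambiguous distribution has $K_{\rm PD}(P)=0$ if and only if it obeys (5).*

*Proof sketch.* Inequality (5) survives tensor powers and public discussion. It implies that a copy of $B$ which Eve simulates from her own symbol tells at least as much about $A$ as $B$ does. Conversely, a single violation of (5) can be amplified by post-selection. Appendix C has the complete proof. ∎

Because (5) is weaker than (4), the classical effect can be larger than the quantum one.

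**Theorem 3.** *Every unambiguous distribution satisfies*

$$
K(P)\le K(\psi)\le\tfrac12\big(\min\{H(A),H(B)\}+K_{\rm PD}(P)\big). \tag{7}
$$

*For every sufficiently large $d$, there is one with $d_A\le d$ and*

$$
K_{\rm PD}(P)=0,\qquad 0<D(\psi)\le\frac{2}{\log d},\qquad K(P)\ge\tfrac12\log d-\tfrac12\log\log d-3 .
$$

*Proof sketch.* Equation (7) is the squashed-entanglement bound evaluated on an unambiguous state. The examples come from Family II. See Appendix D for the complete proof. ∎

The hypothesis $D=0$ in Theorem 1(a) thus cannot be relaxed to $D\to0$. A vanishing amount of distillable entanglement already permits the constant $\frac12$.

By (7), the two sides of either inequality in (2) differ by at most $\frac12\log\min\{d_A,d_B\}$. A single family attains this limit asymptotically for both.

**Theorem 4.** *Let $q\ge3$ be a prime power and $d=q(q-1)$. There is an unambiguous distribution with $d_A=d_B=d$ such that*

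$$
K_{\rm PD}(P)=K(P)=0,\qquad K(\psi)\ge D(\psi)\ge\Big(1-\frac1q\Big)\log(q-1)=\tfrac12\log d-o(1).
$$

*Proof sketch.* Give Alice and Bob independent uniform elements of the affine group of $\mathbb F_q$, and give Eve their quotient. Appendix D decomposes the resulting state. ∎

The results extend to channels. Write $C_{\rm p}$ for the unassisted private capacity, and $Q_2$ and $K_2$ for the quantum and key capacities with two-way classical communication.

**Corollary 5.**

(a) *A finite-dimensional channel with input dimension $d$ and $Q_2=0$ has $K_2\le\frac13\log d$. There are PPT channels with input dimension at most $d$ and $C_{\rm p}\ge\frac13\log d-O(\log\log d)$.*

(b) *For every $s\ge2$, there is a channel with input dimension $s^2$, $C_{\rm p}\ge\log s$ and $Q_2<1$.*

The proof is in Appendix E. Part (b) answers the question of [9]. It has the parameters of the channels found there, with $Q_2$ in place of the unassisted quantum capacity.

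## IV. Implications for classical key agreement

The proof of Theorem 2 uses only Shannon entropy. It therefore gives a classical proof that noisy processing is needed in two-way key agreement. For a concrete example, take Family II with $k=2$ and $s=4$. Both alphabets have eight symbols, and (5) holds with equality, so $K_{\rm PD}=0$. If Alice discards $z_X$, one-way communication achieves $\frac45-h(\frac15)>0.078$ bits.

Theorem 3 measures the worst-case cost of omitting this step for unambiguous sources. Asymptotically it is half of Alice's entropy, and it is never more. In the extremal examples, no amount of interaction compensates for the failure to discard one component of Alice's symbol.

## V. Conclusions

To leading order, a bound-entangled state can turn one third of Alice's qubits into private key, and an unambiguous distribution with $K_{\rm PD}=0$ can turn one half of her bits into key. The correspondence of [5] carries the optimal quantum examples, although neither inequality in (2) is an equality in general.

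Two questions remain. For undistillable states with both dimensions at most $d$, we have only placed the optimal constant between $0.238$ and $\frac13$. We also do not know whether the $\log\log d$ terms are necessary.

## Appendix A: Key from undistillable states

This appendix proves Theorem 1(a). An *ideal key* with $k$ values is a state $\kappa_k\otimes\sigma$, where $\kappa_k=\frac1k\sum_i|ii\rangle\langle ii|$ and $\sigma$ is any state of Eve. A rate $R$ is achievable if protocols on $n$ copies approach an ideal key with $k\ge2^{nR}$ in trace norm. Eve holds the purification and the transcript. We use the fidelity $f(\omega,\tau)=\|\sqrt\omega\sqrt\tau\|_1$.

By [3], if $D=0$, then for every $n$ the operator $(\rho^{\otimes n})^\Gamma$ has nonnegative expectation on all vectors of Schmidt rank at most two. Apply this to linear combinations of $a\otimes\bar b'$ and $a'\otimes\bar b$. The resulting $2\times2$ matrix is positive semidefinite, and nonnegativity of its determinant is (4). So every tensor power of an undistillable state obeys (4). Since (4) ranges over all local vectors, it is preserved by $\rho\mapsto(V\otimes W)\rho(V\otimes W)^\dagger$ for any linear maps $V,W$.

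As in [11, 12], we bound the coherence between two key values by the probability of an error. The next lemma does this with the optimal order of dependence on dimension.

**Lemma 1.** *Let $T:A_1\otimes B_1\to A_0\otimes B_0$ be linear, with $\dim A_1\le s$. Let $N\ge0$ act on $A_0\otimes B_1$ and $N'\ge0$ on $A_1\otimes B_0$. Suppose that*

$$
|\langle ab|T|a'b'\rangle|^2\le\langle ab'|N|ab'\rangle\,\langle a'b|N'|a'b\rangle
$$

*for all $a\in A_0$, $a'\in A_1$, $b\in B_0$, $b'\in B_1$. Then $\|T\|_1\le\sqrt{2s\operatorname{Tr}N\operatorname{Tr}N'}$.*

*Proof.* Choose a contraction $W:A_0\otimes B_0\to A_1\otimes B_1$ with $\operatorname{Tr}TW=\|T\|_1$. Let $a,a',b$ be independent standard complex Gaussian vectors. Their moments satisfy

$$
\mathbb E|a\rangle\langle a|=\mathbb 1,\qquad \mathbb E\big(|a\rangle\langle a|\big)^{\otimes2}=\mathbb 1+F\le2\cdot\mathbb 1,
$$

where $F$ is the swap operator. Define the fourth vector by

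$$
|b'\rangle=(\langle a'|\otimes\mathbb 1)\,W|ab\rangle .
$$

Then $|a'b'\rangle=(|a'\rangle\langle a'|\otimes\mathbb 1)W|ab\rangle$, and hence

$$
\mathbb E\langle ab|T|a'b'\rangle=\operatorname{Tr}TW=\|T\|_1,\qquad \mathbb E\langle a'b|N'|a'b\rangle=\operatorname{Tr}N'.
$$

Averaging $|b'\rangle\langle b'|$ over $a'$ and $b$ gives $\Psi(|a\rangle\langle a|)$, where

$$
\Psi(Z)=\operatorname{Tr}_{A_1}\big[W(Z\otimes\mathbb 1)W^\dagger\big].
$$

This map is completely positive, and $\Psi(\mathbb 1)=\operatorname{Tr}_{A_1}WW^\dagger\le s\mathbb 1$. Therefore

$$
\mathbb E|ab'\rangle\langle ab'|=(\mathrm{id}\otimes\Psi)(\mathbb 1+F)\le2\,\mathbb 1\otimes\Psi(\mathbb 1)\le2s\,\mathbb 1 .
$$

So $\mathbb E\langle ab'|N|ab'\rangle\le2s\operatorname{Tr}N$. Take the square root of the hypothesis, average, and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $\phi$ be a unit vector on $A_{\rm key}A'B_{\rm key}B'E$, where both key registers have dimension $k$. Suppose that $\rho=\operatorname{Tr}_E|\phi\rangle\langle\phi|$ obeys (4) and that Alice's marginal has rank at most $r$. Let $\omega$ result from measuring the key registers in the standard basis and tracing out $A'B'$. Then for every state $\sigma$ on $E$,*

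$$
f(\omega,\kappa_k\otimes\sigma)\le3\,(2r/k^3)^{1/8}.
$$

*Proof.* Write $\phi=\sum_{i,j}|i\rangle|j\rangle\otimes\phi_{ij}$ with $\phi_{ij}\in A'B'E$, and put $p_{ij}=\|\phi_{ij}\|^2$. Fix a purification $\xi$ of $\sigma$ with a sufficiently large purifying system $R$. Apply Uhlmann's theorem to each key value, as in the theory of private states [4]. This gives isometries $C_i:A'B'\to R$ with

$$
f(\omega,\kappa_k\otimes\sigma)=\frac1{\sqrt k}\sum_i\langle\xi|C_i|\phi_{ii}\rangle\le\frac1{\sqrt k}\Big\|\sum_iC_i\phi_{ii}\Big\|. \tag{A1}
$$

Let $\Pi$ project onto the support of Alice's marginal, and let $G_i=\langle i|\Pi|i\rangle$, an operator on $A'$. Then $\sum_i\operatorname{Tr}G_i\le r$. Fix $\delta>0$, and let $\Pi_i$ be the spectral projector of $G_i$ for eigenvalues at least $\delta$. Call $i$ *good* if $\operatorname{Tr}G_i\le r/(\delta k)$. At most $\delta k$ indices are not good, and each good index satisfies

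$$
\operatorname{rank}\Pi_i\le s:=\frac r{\delta^2k}.
$$

We split the sum in (A1) into three parts.

First, the indices that are not good contribute norm at most $\sum_{i\text{ not good}}\sqrt{p_{ii}}\le\sqrt{\delta k}$.

Second, consider the vectors $(\mathbb 1-\Pi_i)\phi_{ii}$ for good $i$. Let $\chi_i=\langle i|_{B_{\rm key}}\phi$. Then $\Pi\chi_i=\chi_i$ and $\sum_i\|\chi_i\|^2=1$. We have $(\mathbb 1-\Pi_i)\phi_{ii}=Q_i\chi_i$, where $Q_i=(\mathbb 1-\Pi_i)\langle i|_{A_{\rm key}}\Pi$. Moreover,

$$
Q_iQ_i^\dagger=(\mathbb 1-\Pi_i)G_i(\mathbb 1-\Pi_i)\le\delta\mathbb 1 .
$$

These vectors therefore contribute norm at most $\sqrt\delta\sum_i\|\chi_i\|\le\sqrt{\delta k}$.

Third, for good $i,j$ define

$$
T_{ij}=\Pi_i\langle ii|\rho|jj\rangle\Pi_j,\qquad N_{ij}=\Pi_i\langle ij|\rho|ij\rangle\Pi_i .
$$

By (4), Lemma 1 applies to $T_{ij},N_{ij},N_{ji}$, with $A_0$ and $A_1$ the ranges of $\Pi_i$ and $\Pi_j$, and $B_0=B_1=B'$. Since $\operatorname{Tr}N_{ij}\le p_{ij}$,

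$$
\Big\|\sum_{i\text{ good}}C_i\Pi_i\phi_{ii}\Big\|^2=\sum_{i,j\text{ good}}\operatorname{Tr}(C_j^\dagger C_iT_{ij})\le\sqrt{2s}\sum_{i,j}\sqrt{p_{ij}p_{ji}}\le\sqrt{2s}.
$$

Adding the three parts bounds (A1) by

$$
2\sqrt\delta+\frac{(2s)^{1/4}}{\sqrt k}=2\sqrt\delta+\frac{(2r/k^3)^{1/4}}{\sqrt\delta}.
$$

Take $\delta=(2r/k^3)^{1/4}$. ∎

*Proof of Theorem 1(a).* Fix $\epsilon>0$. Alice's typical projector on $n$ copies has rank at most $r=2^{n(S(A)+\epsilon)}$, and it accepts with probability tending to one. Replace $\psi^{\otimes n}$ by its normalized projection. This changes the output of any protocol by $o(1)$ in trace norm.

Dilate each local operation, leaving the added systems with the party who performs it. The joint state of the keys and Eve is unchanged. Conditioned on a transcript $m$, the global state is now pure, and is proportional to $(V_m\otimes W_m\otimes\mathbb 1)\psi^{\otimes n}$ for local linear maps $V_m,W_m$. Its $AB$ marginal obeys (4), and Alice's marginal has rank at most $r$. Hence Lemma 2 applies to every branch.

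In comparing the output with an ideal key, we may dephase the transcript register of the ideal key, since this cannot lower the fidelity. The fidelity then has the form $\sum_m\sqrt{p_mq_m}\,f_m$, where $p,q$ are distributions and $f_m$ is a branch fidelity. It is thus at most $3(2r/k^3)^{1/8}$.

If $k\ge2^{nR}$ with $3R>S(A)+\epsilon$, this tends to zero. Let $\epsilon\to0$, and repeat the argument with Alice and Bob exchanged. ∎

The proof gives a strong converse: above the stated rate, the fidelity with an ideal key tends to zero.

## Appendix B: PT-invariance and examples

This appendix proves Theorem 1(b) and (c).

**Lemma 3.** *Every distribution in Family I is unambiguous, and its state is PT-invariant.*

*Proof.* Denote by

$$
c_{ij}(z)=\big((i,L_i(z)),\,(j,z+\mathbb Fv_j)\big)
$$

the pair held by Alice and Bob when $(X,Y)=(i,j)$. If $L_i(v_j)\ne0$, then $L_i$ takes every value exactly once on each line of direction $v_j$. In that case $z\mapsto c_{ij}(z)$ is a bijection from $\Omega$ onto all pairs of symbols with indices $(i,j)$. If $i\to j$, then $c_{ij}(z)$ determines the line $\ell=z+\mathbb Fv_j$ and depends only on it, and we write $c_{ij}(\ell)$. In all cases, $(A,B)$ determines $E$.

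If Eve holds a point $z$, either party's symbol reveals the common index, and hence the other party's symbol. If she holds $(i,j,\ell)$, either party's index reveals whether the pair is $c_{ij}(\ell)$ or is $c_{ji}(z)$ for some $z\in\ell$. In the second case, Alice's symbol determines $z\in\ell$ because $L_j(v_j)\ne0$. Bob's symbol also determines it, because $v_j\notin\mathbb Fv_i$: the functional $L_i$ vanishes on the nonzero vector $v_j$ but not on $v_i$. So the distribution is unambiguous.

Up to normalization, $\rho$ is the sum of the operators $|u\rangle\langle u|$, with one vector $u$ for each symbol of Eve:

$$
\sum_i|c_{ii}(z)\rangle\quad\text{for }z,\qquad\quad s^{1/4}|c_{ij}(\ell)\rangle+s^{-1/4}\sum_{z\in\ell}|c_{ji}(z)\rangle\quad\text{for }(i,j,\ell).
$$

Expanding gives

$$
\rho\propto\Lambda+\sum_{i\to j}\big(S_{ij}+S_{ij}^\dagger+T_{ij}+T_{ij}^\dagger+s^{-1/2}U_{ij}\big),
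$$

where $\Lambda$ is diagonal and

$$
S_{ij}=\sum_z|c_{ii}(z)\rangle\langle c_{jj}(z)|,\qquad T_{ij}=\sum_z|c_{ij}(z)\rangle\langle c_{ji}(z)|,
$$

$$
U_{ij}=\sum_{\lambda\in\mathbb F}\sum_z|c_{ji}(z+\lambda v_j)\rangle\langle c_{ji}(z)| .
$$

Partial transposition exchanges $S_{ij}$ with $T_{ij}$, and likewise their adjoints. Since $c_{ji}$ is a bijection, $U_{ij}=\sum_\lambda\alpha_\lambda\otimes\beta_\lambda$. Here $\alpha_\lambda$ shifts Alice's value in block $j$ by $\lambda L_j(v_j)$, and $\beta_\lambda$ translates Bob's line in block $i$ by $\lambda v_j$. In characteristic two this translation is an involution. So $\beta_\lambda$ is a symmetric matrix, and $U_{ij}^\Gamma=U_{ij}$. ∎

*Proof of Theorem 1(b).* Take $\Omega=\mathbb F^k$, let $v_j$ be the standard basis vectors, and let $L_i(z)=z_1+\dots+z_i$. Then $L_i(v_j)=0$ exactly when $i<j$, as Family I requires.

Let $s$ be the least power of two with $s\ge(d\log d)^{2/3}$, and let $k=\lfloor d/s\rfloor$. Then $d_A\le d$, and for large $d$,

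$$
\eta\le\frac k{\sqrt s}\le\frac1{\log d},\qquad \frac{d^{1/3}}{4(\log d)^{2/3}}\le k\le d^{1/3}.
$$

In particular $2\eta\log k\le1$, so (6) gives the stated bound on $K(P)$. The remaining claims follow from Lemma 3 and (2). ∎

For $k=2$, Family I has $H(X|E)=1$, and its one-way rate is $1-h\big(1/(1+\sqrt s)\big)$. This is the rate of [10].

*Proof of Theorem 1(c).* Take $\Omega=\mathbb F_2^2$, and let $v_1,v_2,v_3$ be its nonzero vectors. Let $L_i$ be the nonzero functional that vanishes on $v_{i+1}$, with indices modulo three. This is a member of Family I with $d_A=d_B=6$ and $t=1/\sqrt2$.

Take $n$ copies, and condition on both index strings lying in a set $\mathcal C\subseteq[3]^n$ of size $k$. The result is unambiguous, with local dimensions $k2^n$. Its state is PT-invariant, because the conditioning amounts to diagonal local projections. A pair of strings $u,w\in\mathcal C$ has weight $t^{\Delta(u,w)}$, where $\Delta$ is the Hamming distance. Given that the strings agree, their common value is uniform on $\mathcal C$ and independent of Eve's symbol. Thus (6) still applies.

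For independent uniform strings in $[3]^n$,

$$
\mathbb E\,t^{\Delta(u,w)}=\mu^n,\qquad \mu=\frac{1+\sqrt2}3 .
$$

Conditioning on $u\ne w$ only lowers this mean. Averaging over all sets of size $k$, we find one for which

$$
\eta\le\frac1k\sum_{\substack{u,w\in\mathcal C\\u\ne w}}t^{\Delta(u,w)}\le k\mu^n .
$$

Choose $k=\lfloor\mu^{-n}/n\rfloor$. Then $\eta\le1/n$, and (6) gives $K(P)\ge n\log(1/\mu)-O(\log n)$. The ratio of this rate to $\log(k2^n)$ tends to

$$
\frac{\log(1/\mu)}{1+\log(1/\mu)}=0.2386\ldots
$$

Given $d$, use the largest $n$ with $k2^n\le d$. ∎

## Appendix C: Public discussion

*Proof of Theorem 2.* Suppose that (5) holds. Multiplying over coordinates shows that it also holds for $n$ samples. In a public discussion, the probability of a transcript $m$ given the samples factors as $u_m(a)v_m(b)$. Conditioning on $m$ therefore multiplies both sides of (5) by the same number, and it does not enlarge the support. By (1) and symmetry, it suffices to show that (5) implies $H(A|E)\le H(A|B)$.

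Let $(A',B')$ be a second sample of $(A,B)$, with the same value of $E$ and conditionally independent given $E$. Almost surely,

$$
p(A,B')\,p(A',B)\ge p(A,B)\,p(A',B')>0 .
$$

Take logarithms and expectations. Since $(A,B')$ and $(A',B)$ have the same law, we obtain $-\mathbb E\log p(A,B')\le H(AB)$. Write $p(a|b)=p(a,b)/p(b)$. Then

$$
H(A|E)\le H(A|B')\le-\mathbb E\log p(A|B')\le H(AB)-H(B)=H(A|B).
$$

The first step is data processing along the Markov chain $A-E-B'$. The second is nonnegativity of relative entropy. Hence $K_{\rm PD}=0$.

For the converse we use advantage distillation [1], with the swapped repetition strings of [16]. Suppose that $(a,b)$ and $(a',b')$ share Eve's symbol $e$, and that

$$
\alpha:=p(a,b)\,p(a',b')>\beta:=p(a,b')\,p(a',b).
$$

Necessarily $a\ne a'$ and $b\ne b'$. On $2n$ samples, Alice announces whether her string is one of $a^na'^n$ and $a'^na^n$. Bob does the same for $b^nb'^n$ and $b'^nb^n$. If either says no, Alice publishes her string. Such transcripts contribute zero to the first difference in (1).

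If both say yes, the two matching outcomes each have weight $\alpha^n$, and the two others each have weight $\beta^n$. By unambiguity, Eve sees $e^{2n}$ in both matching outcomes. Put $\epsilon_n=\beta^n/(\alpha^n+\beta^n)$. On this transcript, Eve's entropy about Alice's string is at least $1-\epsilon_n$, and Bob's is $h(\epsilon_n)$. The difference is positive for large $n$, and the transcript has positive probability. Hence $K_{\rm PD}>0$. ∎

## Appendix D: Gaps between classical and quantum rates

*Proof of Theorem 3.* The first inequality in (7) is part of (2). For the second, the squashed-entanglement bound [6, 7] gives

$$
K(\psi)\le\tfrac12\big(S(A)+S(B)-S(E)\big).
$$

Unambiguity makes all three one-party marginals diagonal, so these entropies equal $H(A)$, $H(B)$ and $H(E)$. It also gives $H(AB)=H(AE)$. As observed in [5], it follows that

$$
H(B)-H(E)=H(A|E)-H(A|B)\le K_{\rm PD}(P).
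$$

The same holds with $A$ and $B$ exchanged, which proves (7).

For Family II, write $c_{ij}(z)=\big((i,z_i),(j,z_{-j})\big)$. The pair $c_{ii}(z)$ determines $z$, and $z$ together with either party's symbol determines $i$. When $X\ne Y$, Eve holds the whole pair. So the distribution is unambiguous.

Give each point of $\Omega$ weight one. Each pair $c_{ii}(z)$ then has weight $1$. For $i\ne j$, the pair $c_{ij}(z)$ arises from $s$ points and has weight $st=1$. The only distinct pairs that share a symbol of Eve are $c_{ii}(z)$ and $c_{jj}(z)$, and their crossed pairs are $c_{ij}(z)$ and $c_{ji}(z)$. Thus (5) holds with equality, and $K_{\rm PD}=0$ by Theorem 2.

To bound $D$, write $\rho=(\gamma+\Lambda)/Z$. Here

$$
\gamma=\sum_{z,i,j}|c_{ii}(z)\rangle\langle c_{jj}(z)|,\qquad Z=ks^k\Big(1+\frac{k-1}s\Big),
$$

and $\Lambda\ge0$ is diagonal with trace $\eta Z$. For $i\ne j$, fix the values $w$ of the $k-2$ coordinates other than $i$ and $j$. Let $u_{ij}^w$ be the sum of the $s$ distinct basis vectors $|c_{ij}(z)\rangle$ compatible with $w$. The pair $c_{ij}(z)$ does not depend on $z_j$, and $c_{ji}(z)$ does not depend on $z_i$. Therefore

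$$
\gamma^\Gamma=\sum_{i,z}|c_{ii}(z)\rangle\langle c_{ii}(z)|+\sum_{i\ne j}\sum_w|u_{ij}^w\rangle\langle u_{ji}^w| .
$$

The vectors $u_{ij}^w$ have disjoint supports and equal norms. So $|\gamma^\Gamma|$ is given by the same expression with $\langle u_{ij}^w|$ in place of $\langle u_{ji}^w|$. Bob's symbol in $c_{ij}(z)$ contains $z_i$, so $\operatorname{Tr}_B|u_{ij}^w\rangle\langle u_{ij}^w|$ is the projector onto Alice's block $i$. Consequently,

$$
\operatorname{Tr}_B|\gamma^\Gamma|=s^{k-1}\Big(1+\frac{k-1}s\Big)\mathbb 1_A . \tag{D1}
$$

It follows that $\|\gamma^\Gamma\|_1=Z$ and $\|\rho^\Gamma\|_1\le1+\eta$. The bound $D\le\log\|\rho^\Gamma\|_1$ of [17] then gives $D\le2\eta$.

Choose $s=\lceil\sqrt{d\log d}\,\rceil$ and $k=\lfloor d/s\rfloor$. For large $d$,

$$
\eta\le\frac ks\le\frac1{\log d},\qquad \frac12\sqrt{\frac d{\log d}}\le k\le\sqrt d .
$$

Equation (6) gives the stated key rate. This rate exceeds $\frac13\log d$ for large $d$, so $D>0$ by Theorem 1(a). ∎

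*Proof of Theorem 4.* Let $G$ be a finite group. Let $A$ and $B$ be independent and uniform on $G$, and put $E=A^{-1}B$. This distribution is unambiguous. The bound $K(P)\le I(A;B)$ of [1] gives $K_{\rm PD}(P)=K(P)=0$.

With $R_g|a\rangle=|ga\rangle$, the associated state is

$$
\rho=\frac1{|G|^2}\sum_{g\in G}R_g\otimes\overline{R_g}.
$$

The regular representation decomposes as $\bigoplus_\pi\pi\otimes\mathbb 1_{d_\pi}$, where $\pi$ runs over the irreducible representations and $d_\pi$ is the dimension of $\pi$. Alice applies the corresponding change of basis, and Bob applies its complex conjugate. Schur orthogonality gives

$$
\rho\cong\bigoplus_\pi\frac{d_\pi^2}{|G|}\;\Phi_{d_\pi}\otimes\frac{\mathbb 1}{d_\pi}\otimes\frac{\mathbb 1}{d_\pi},
$$

where $\Phi_m$ is a maximally entangled state of Schmidt rank $m$. Both parties can measure $\pi$ locally. Hence

$$
D(\psi)\ge\sum_\pi\frac{d_\pi^2}{|G|}\log d_\pi .
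$$

The group of maps $x\mapsto\alpha x+\beta$ on $\mathbb F_q$, with $\alpha\ne0$, has order $q(q-1)$. It has $q-1$ one-dimensional representations and one irreducible representation of dimension $q-1$. The sum therefore equals $(1-1/q)\log(q-1)$. ∎

## Appendix E: Channels

*Proof of Corollary 5.* Consider an adaptive protocol that uses a channel with $Q_2=0$ a total of $n$ times. Give Eve the channel environments, and dilate the local operations as in Appendix A. Each transcript of positive probability then leaves a pure state.

The $AB$ marginal of this state obeys (4). Otherwise it would be distillable, and repeating the protocol while keeping only this transcript would give $Q_2>0$. Local operators do not increase the Schmidt rank across the cut $A:BE$, and each channel use multiplies it by at most $d$. Lemma 2 applies with $r=d^n$, and the argument of Appendix A gives $K_2\le\frac13\log d$.

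For the examples, associate with an unambiguous distribution the map

$$
|a\rangle\mapsto\sum_{b,e}\sqrt{p(b,e|a)}\,|b\rangle|e\rangle .
$$

It is an isometry because $(b,e)$ determines $a$. Tracing out $E$ defines a channel $\mathcal N$. On basis inputs, unambiguity makes both Bob's and Eve's states diagonal. The private coding theorem [18] thus gives

$$
C_{\rm p}(\mathcal N)\ge I(X;B)-I(X;E)=H(X|E)-H(X|B).
$$

In Family I, Alice's symbol is uniform, so $\rho$ is the normalized Choi operator of $\mathcal N$. The examples of Theorem 1(b) therefore give PPT channels with the private capacity stated in (a).

For (b), take Family II with $k=s$, conditioned on $X=Y$. Bob learns $X$, and Eve's symbol is independent of it, so $C_{\rm p}\ge\log s$. The unnormalized Choi operator is $J=s^{1-k}\gamma$.

By [19], $Q_2(\mathcal N)\le\log\|\mathsf T\circ\mathcal N\|_\diamond$, where $\mathsf T$ is transposition. This norm is the maximum of $\|(C\otimes\mathbb 1)J^\Gamma(C^\dagger\otimes\mathbb 1)\|_1$ over operators $C$ with $\operatorname{Tr}C^\dagger C=1$. Splitting $J^\Gamma$ into positive and negative parts and using (D1), we bound it by

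$$
\max_C\operatorname{Tr}\big[(C^\dagger C\otimes\mathbb 1)\,|J^\Gamma|\big]=1+\frac{k-1}s<2 .
$$

Hence $Q_2<1$. ∎
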